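# OPTIMAL RATES OF BARRIER SMOOTHING FOR NONSMOOTH CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how fast smoothing by a $\nu$-self-concordant barrier can solve a max-structured convex problem. Tran-Dinh, Li and Cevher proved an $\mathcal O(1/(\sigma k))$ rate for the smoothed objective and left an $\mathcal O(1/k)$ rate for the original objective as future work. We give an accelerated method with an analytic step size whose error on the original objective is at most $20\sqrt\nu LR/k$. Here $L$ bounds the slopes of the objective and $R$ bounds the distance to a solution. We then prove that the factor $\sqrt\nu$ is necessary. For $k\ge\nu$, no deterministic method based on barrier subproblems improves the rate by more than a constant. No deterministic method based on matrix-vector products improves it by more than $\mathcal O(\sqrt{\ln\nu})$, whatever smoothing it uses.

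***Index Terms***— Self-concordant barrier, smoothing, accelerated gradient method, oracle complexity.

## 1. INTRODUCTION

We study the problem
$$
f^*:=\min_{x\in\mathbb R^n}\Big\{f(x):=\max_{y\in\mathcal Y}\Lambda(x,y)\Big\},\qquad \Lambda(x,y):=\langle Ax,y\rangle-G(y)+\langle c,x\rangle. \tag{1}
$$
Here $A\in\mathbb R^{m\times n}$ is nonzero, $\mathcal Y$ is compact and convex, and $G$ is closed, convex and finite at some interior point of $\mathcal Y$. We assume that (1) has a solution $x^*$. All unmarked norms are Euclidean, and
$$
L:=\max_{y\in\mathcal Y}\|A^Ty+c\|,\qquad d_0:=\|x^0-x^*\|.
$$

Nesterov [1] solves (1) at the rate $\mathcal O(1/k)$ by subtracting a proximity function inside the maximum. The constant depends on finding a proximity function that suits both $\mathcal Y$ and $A$. Tran-Dinh, Li and Cevher [2] subtract a barrier instead.

**Definition 1.1** (see [3, 4]). *A convex $C^3$ function on an open convex set is self-concordant if it tends to $+\infty$ at the boundary and each restriction $\varphi$ to a line satisfies $|\varphi'''|\le2(\varphi'')^{3/2}$. It is a $\nu$-barrier for the closure of its domain if, in addition, $(\varphi')^2\le\nu\varphi''$.*

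Given a $\nu$-barrier $b$ for $\mathcal Y$ and $\sigma>0$, let
$$
f_\sigma(x):=\max_{y\in\operatorname{int}\mathcal Y}\{\Lambda(x,y)-\sigma b(y)\}, \tag{2}
$$
and let $y^*_\sigma(x)$ be the unique maximizer. The main result of [2], Theorem 2.1, states that after an initial phase a gradient method achieves
$$
f_\sigma(x^k)-\min f_\sigma\le\frac{4\bar c_A^2d_\sigma^2}{\sigma k},\qquad \bar c_A:=(\nu+2\sqrt\nu)\|A^T\nabla^2b(y_c)^{-1}A\|^{1/2}. \tag{3}
$$
Here $y_c$ minimizes $b$, and $d_\sigma$ is the distance from $x^0$ to a minimizer of $f_\sigma$.

The closest accelerated result is due to Tran-Dinh, Necoara and Diehl [5]. Under a small-gradient condition they obtain $\mathcal O(\bar c_A^2d_\sigma^2/(\sigma k^2))$, again for $f_\sigma$. The bound on $f-f_\sigma$ in [2, 5] has order $\sigma\nu\ln(1/\sigma)$, so this gives $\mathcal O(\sqrt{\nu\ln(1/\varepsilon)}\,\bar c_Ad_\sigma/\varepsilon)$ iterations for accuracy $\varepsilon$ in (1). A similar logarithm appears in optimistic online learning with barriers [6], and it cannot be removed for mirror descent with logarithmic barriers [7]. The faster method of [8] needs the whole matrix $A$ in each subproblem.

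The classical lower bounds have order $1/k$ and use Euclidean geometry [9, 10]. For the simplex, the optimal matrix-vector rate is $k^{-3/2}$ up to logarithms [11, 12]. These results leave open whether the factor $\sqrt\nu$ is merely a weakness of barrier smoothing.

**Our contributions:** We improve (3) and the bound of [5], and prove lower bounds for the resulting rate.

- Theorem 2.1 gives the complexity $20\sqrt\nu Ld_0/\varepsilon$ for (1) from any starting point. It has no logarithm, and it replaces $\bar c_A$ by an average of local constants.
- Theorem 3.1 gives a matching lower bound on the number of barrier subproblems.
- Theorem 3.2, the main technical result, gives the same lower bound up to $\sqrt{\ln\nu}$ on the number of products with $A$ and $A^T$. It holds for linear $G$, with $\mathcal Y$ and $G$ fully known to the method.

To our knowledge, the necessity of $\sqrt\nu$ for (1) is new in both models.

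**Paper organization:** Section 2 develops the method and its rate. Section 3 compares it with earlier methods and then with all deterministic methods.

## 2. OPTIMIZATION FRAMEWORK

### 2.1. Smoothing via self-concordant barriers

Write $\|h\|_y:=\langle\nabla^2b(y)h,h\rangle^{1/2}$ and $\omega(t):=t-\ln(1+t)$, which is nonnegative for $t>-1$. We use the usual rules for sums and affine substitutions, and the following facts from [3, 4], in which $y\in\operatorname{int}\mathcal Y$.

- **(F1)** If $\|h\|_y\le1$, then $y+h\in\mathcal Y$.
- **(F2)** $b(y')\ge b(y)+\langle\nabla b(y),y'-y\rangle+\omega(\|y'-y\|_y)$ for $y'\in\operatorname{int}\mathcal Y$.
- **(F3)** For $y'\in\mathcal Y$ and $0\le t<1$, we have $\langle\nabla b(y),y'-y\rangle\le\nu$ and $b(y+t(y'-y))\le b(y)-\nu\ln(1-t)$.
- **(F4)** The function $400[b(z/t)-2\nu\ln t]$ is self-concordant on $\{(z,t):t>0,\ z/t\in\operatorname{int}\mathcal Y\}$ [3, Proposition 5.1.4].

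As in [2], put $c_A(x):=\|A^T\nabla^2b(y_\sigma^*(x))^{-1}A\|^{1/2}$. The step size and the descent estimate below come from [2, 5].

**Lemma 2.1.** *Let $g:=A^Ty^*_\sigma(x)+c$, $r:=\|g\|$, $c_A:=c_A(x)$ and $\alpha:=\sigma/(c_A(c_A+r))$. Then*
$$
f_\sigma(x-sg)\le f_\sigma(x)-\tfrac s2r^2\quad\text{for }0\le s\le\alpha. \tag{4}
$$
*Moreover, $c_A(c_A+r)\le1.21L^2$.*

*Proof.* Let $y:=y^*_\sigma(x)$, $y'\in\operatorname{int}\mathcal Y$ and $t:=\|y'-y\|_y$. Optimality of $y$ gives
$$
\Lambda(x,y')-\Lambda(x,y)\le\sigma\langle\nabla b(y),y'-y\rangle. \tag{5}
$$
By (5), (F2) and $\|A^T(y'-y)\|\le c_At$,
$$
\Lambda(x-sg,y')-\sigma b(y')\le f_\sigma(x)-sr^2+src_At-\sigma\omega(t).
$$
Put $u:=src_A/\sigma\le r/(c_A+r)$. The supremum over $t\ge0$ of the last two terms is
$$
\sigma(-u-\ln(1-u))\le\frac{\sigma u^2}{2(1-u)}\le\frac{s^2r^2}{2\alpha}\le\frac{sr^2}2.
$$
This proves (4).

Next choose $h$ with $\|h\|_y=1$ and $\|A^Th\|=c_A$. By (F1), $\|g\pm A^Th\|\le L$, so $r^2+c_A^2\le L^2$. Finally, $c_A(c_A+r)\le\frac{1+\sqrt2}2(c_A^2+r^2)$. □

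### 2.2. The accelerated method with analytic step size

The step size of Lemma 2.1 is known only after the query point has been chosen. We therefore fix the interpolation weights in advance and let the step size determine the weight of the new gradient. The three-sequence scheme is standard [13]. The truncation in Step 4 adapts the momentum damping of [14]; see also [15] for acceleration with local constants.

**Algorithm 1** (*Accelerated barrier-gradient method*)

**Inputs:** $\sigma>0$ and $x^0\in\mathbb R^n$. Set $v^0:=x^0$ and $W_0:=0$.

**For** $k=0,1,\dots$:

1. Set $\tau_k:=1-(k/(k+1))^4$ and $\hat x^k:=(1-\tau_k)x^k+\tau_kv^k$.
2. Compute $y^k:=y^*_\sigma(\hat x^k)$, $g^k:=A^Ty^k+c$ and $r_k:=\|g^k\|$.
3. Set $c_A^k:=c_A(\hat x^k)$ and $\alpha_k:=\sigma/(c_A^k(c_A^k+r_k))$.
4. Set $a_0:=\alpha_0$ if $k=0$, and $a_k:=\min\{\alpha_k/\tau_k,\ \tau_kW_k/(1-\tau_k)\}$ otherwise.
5. Set $W_{k+1}:=W_k+a_k$, $\ v^{k+1}:=v^k-a_kg^k$ and $x^{k+1}:=(W_kx^k+a_kv^{k+1})/W_{k+1}$.

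For $k\ge1$, define
$$
\hat c_k:=\frac1k\sum_{i<k}\sqrt{\sigma/\alpha_i},\qquad \bar y^k:=\frac1{W_k}\sum_{i<k}a_iy^i.
$$
Thus $\hat c_k$ is the mean of the local constants $\sqrt{c_A^i(c_A^i+r_i)}$, and $\hat c_k\le1.1L$ by Lemma 2.1.

**Lemma 2.2.** *For all $k\ge1$ and $x\in\mathbb R^n$,*
$$
W_kf_\sigma(x^k)+\tfrac12\|x-v^k\|^2\le W_k\big[\Lambda(x,\bar y^k)-\sigma b(\bar y^k)\big]+\tfrac12\|x-x^0\|^2, \tag{6}
$$
$$
W_k\ge\frac{27}{256}\cdot\frac{\sigma k^2}{\hat c_k^2}. \tag{7}
$$

*Proof.* The affine function $\ell_k(x):=\Lambda(x,y^k)-\sigma b(y^k)$ has gradient $g^k$. It lies below the convex function $f_\sigma$ and touches it at $\hat x^k$.

Write $\tau=\tau_k$ and $a=a_k$. Step 4 ensures that $\tau a\le\alpha_k$ and $\mu:=W_k-a(1-\tau)/\tau\ge0$. Also,
$$
W_{k+1}x^{k+1}=\mu x^k+\frac a\tau(\hat x^k-\tau ag^k),\qquad \mu+\frac a\tau=W_{k+1}.
$$
Convexity and (4) give
$$
W_{k+1}f_\sigma(x^{k+1})\le\mu f_\sigma(x^k)+\frac a\tau\ell_k(\hat x^k)-\frac{a^2r_k^2}2\le W_kf_\sigma(x^k)+a\ell_k(v^k)-\frac{a^2r_k^2}2.
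$$
The last two terms equal $a\ell_k(x)+\frac12\|x-v^k\|^2-\frac12\|x-v^{k+1}\|^2$. Summing and using concavity in $y$ proves (6).

For (7), put $\gamma:=27/256$, $\lambda_i:=\alpha_i^{-1/2}$ and $s_k:=\sum_{i<k}\lambda_i=k\hat c_k/\sqrt\sigma$. We show by induction that $W_k\ge\gamma k^4/s_k^2$, starting from $W_1=s_1^{-2}$.

If the second term attains the minimum in Step 4, then $W_{k+1}=W_k(k+1)^4/k^4$ and the bound persists. Otherwise $\tau_k\le4/(k+1)$ gives $a_k\ge(k+1)/(4\lambda_k^2)$. Put $p:=\gamma^{1/3}k^{4/3}$ and $q:=\frac43\gamma^{1/3}(k+1)^{1/3}$, so that $q^3=(k+1)/4$. Hölder's inequality and the convexity of $t^{4/3}$ yield
$$
W_{k+1}\ge\frac{p^3}{s_k^2}+\frac{q^3}{\lambda_k^2}\ge\frac{(p+q)^3}{s_{k+1}^2}\ge\frac{\gamma(k+1)^4}{s_{k+1}^2}.\qquad\square
$$

The usual passage from $f_\sigma$ to $f$ applies (F3) at a fixed interior point [2, 5, 16], which produces the logarithm. We apply it at $\bar y^k$, so that the barrier value cancels against the one in (6).

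**Theorem 2.1.** *For every $\sigma>0$, $x^0\in\mathbb R^n$ and $k\ge1$, Algorithm 1 satisfies*
$$
f_\sigma(x^k)-f_\sigma(x)\le\frac{5\hat c_k^2\|x-x^0\|^2}{\sigma k^2}\quad\text{for all }x, \tag{8}
$$
$$
f(x^k)-f^*\le\frac52\sigma\nu+\frac{30\,\hat c_k^2d_0^2}{\sigma k^2}. \tag{9}
$$
*In particular, if $\sigma=\varepsilon/(5\nu)$, then $f(x^k)-f^*\le\varepsilon$ whenever $k\ge20\sqrt\nu Ld_0/\varepsilon$.*

*Proof.* The bracket in (6) is at most $f_\sigma(x)$, so (8) follows from (7).

Let $y$ attain the maximum defining $f(x^k)$, and insert $\frac14\bar y^k+\frac34y$ into (2). Concavity and (F3) give
$$
f_\sigma(x^k)\ge\tfrac14\Lambda(x^k,\bar y^k)+\tfrac34f(x^k)-\sigma b(\bar y^k)-\sigma\nu\ln4.
$$
For $z^k:=\frac14x^k+\frac34x^*$ we have $\Lambda(z^k,\bar y^k)\le\frac14\Lambda(x^k,\bar y^k)+\frac34f^*$. Substitute both estimates into (6) with $x=z^k$. Writing $E_k:=W_k\sigma\nu\ln4$, we obtain
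$$
0\le\tfrac34W_k(f(x^k)-f^*)\le E_k+\tfrac12\|z^k-x^0\|^2-\tfrac12\|z^k-v^k\|^2. \tag{10}
$$

It remains to bound $z^k$. Let $\rho:=\max_{1\le i\le k}\|v^i-x^0\|$ be attained at $i=j$. Each $x^i$ is a convex combination of $v^1,\dots,v^i$, so $\|z^i-x^0\|\le(\rho+3d_0)/4$ for $1\le i\le k$. Since $E_j\le E_k$, inequality (10) at index $j$ implies
$$
0\le E_k+\rho(\rho+3d_0)/4-\rho^2/2.
$$
Hence $\rho\le3d_0+2\sqrt{E_k}$, and
$$
\tfrac12\|z^k-x^0\|^2\le\tfrac18\big(3d_0+\sqrt{E_k}\big)^2\le\tfrac94d_0^2+\tfrac14E_k.
$$
Now (10) gives $f(x^k)-f^*\le\frac53\sigma\nu\ln4+3d_0^2/W_k$, and (7) yields (9). The last claim follows from $\hat c_k\le1.1L$. □

**Remark 2.1.** The choice $\sigma=\varepsilon/(5\nu)$ requires neither $L$ nor $d_0$. The proofs also remain valid for smaller positive $\alpha_k$. If $L$ is known, one may therefore take $\alpha_k:=\sigma/(1.21L^2)$ and skip the computation of $c_A^k$. An iteration then costs one subproblem (2) and one product each with $A$ and $A^T$.

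## 3. BARRIER SMOOTHING VS. OTHER METHODS

### 3.1. Theoretical comparison

Since $f$ is bounded below, $0\in A^T\mathcal Y+c$. Together with the bound $\|y-y_c\|_{y_c}\le\nu+2\sqrt\nu$ on $\mathcal Y$ [4], this gives $L\le2\bar c_A$. The ratio $\bar c_A/L$ can have order $\nu$. For example, take $\mathcal Y=[-1,1]^m$, $b(y)=-\sum_i\ln(1-y_i^2)$, $c=0$, and a matrix $A$ with one nonzero row.

For the lower bounds, let $\mathcal P(\nu,L,R)$ be the class of problems (1), in any dimension, that have a $\nu$-barrier, satisfy $\max_{\mathcal Y}\|A^Ty+c\|\le L$, and have a solution with $\|x^*\|\le R$. On this class, Theorem 2.1 with $x^0=0$ and $\sigma=4LR/(\sqrt\nu k)$ gives the error $20\sqrt\nu LR/k$.

By (5) and (F3), the vector $A^Ty_\sigma^*(x)+c$ is a $\sigma\nu$-subgradient of $f$ at $x$. The subgradient method with small $\sigma$ therefore gives the error $\mathcal O(LR/\sqrt k)$. The better of the two methods has error
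$$
\mathcal O\Big(LR\min\Big\{\frac{\sqrt\nu}k,\frac1{\sqrt k}\Big\}\Big). \tag{11}
$$

**Table 1:** Iterations or queries needed for accuracy $\varepsilon\le LR/\sqrt\nu$ in (1).

| Result | Complexity |
|---|---|
| Gradient method [2] | $\mathcal O(\nu\ln(1/\varepsilon)\,\bar c_A^2d_\sigma^2/\varepsilon^2)$ |
| Fast gradient method [5] | $\mathcal O(\sqrt{\nu\ln(1/\varepsilon)}\,\bar c_Ad_\sigma/\varepsilon)$ |
| Theorem 2.1 | $\mathcal O(\sqrt\nu\,LR/\varepsilon)$ |
| Theorem 3.1 (subproblems) | $\Omega(\sqrt\nu\,LR/\varepsilon)$ |
| Theorem 3.2 (matrix-vector products) | $\Omega(\sqrt{\nu/\ln\nu}\,LR/\varepsilon)$ |

### 3.2. Comparison with all methods based on barrier subproblems

In the first model, the method knows $A$, $c$, $\mathcal Y$ and $b$. A query is any pair $(z,\sigma)$ with $\sigma>0$. The answer is the maximizer and the value of
$$
\max_y\{\langle z,y\rangle-G(y)-\sigma b(y)\}. \tag{12}
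$$
This covers Algorithm 1, arbitrary schedules for $\sigma$, and Bregman steps generated by $b$. We use the classical hard function of [17] and embed it so that the barrier hides its undiscovered pieces at every $\sigma$.

**Theorem 3.1.** *Let $\nu\ge2$ and $k\ge1$ be integers. For every deterministic method making $k$ queries (12), there is a problem in $\mathcal P(\nu,L,R)$ on which its output $\tilde x$ satisfies*
$$
f(\tilde x)-f^*\ge\frac{LR}{16}\min\Big\{\frac{\sqrt\nu}k,\frac1{\sqrt k}\Big\}.
$$

*Proof.* Let $n:=(\nu+1)k+2$, and let $\mathcal Y$ be the product of $\nu$ unit balls of $\mathbb R^n$. Use the $\nu$-barrier $b(y):=-\sum_l\ln(1-\|y_l\|^2)$, and set $A^Ty:=Ly_1$ and $c:=0$. Put
$$
N:=k+1,\qquad\eta:=\frac1{4\sqrt N},\qquad\gamma:=\frac12\min\{1,\eta\sqrt{3(\nu-1)}\},\qquad\delta:=\frac{\gamma LR}{\sqrt N}.
$$
For orthonormal vectors $u_1,\dots,u_N$ and $\lambda\ge0$ with $\sum_t\lambda_t\le1$, define $y(\lambda)$ by
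$$
y_1:=\gamma\sum_t\lambda_tu_t,\qquad y_2=\dots=y_\nu:=\eta\sum_t\Big(\lambda_t+2\sum_{s>t}\lambda_s\Big)u_t.
$$
Every block has norm at most $1/2$. Let $G(y(\lambda)):=-\delta\sum_t\lambda_t$, and let $G:=+\infty$ elsewhere. Then
$$
f(x)=\max\big\{0,\ \delta+\gamma L\max_t\langle u_t,x\rangle\big\}.
$$
Its minimum $0$ is attained at $-R\sum_tu_t/\sqrt N$.

On receiving query $i$, choose $u_i$ orthogonal to the earlier $u_t$ and to all blocks of all queries so far. We claim that, however the later vectors are chosen under this rule, the maximizer has $\mu:=\sum_{t>i}\lambda_t=0$.

If $\mu>0$, move this mass to index $i$. Neither $G$ nor $\langle z,y\rangle$ changes. The value $\|y_1\|^2$ grows by at most $\gamma^2(2\lambda_i\mu+\mu^2)$. Every other $\|y_l\|^2$ falls by at least $\eta^2(2\lambda_i\mu+3\mu^2)$. The derivative of $-\ln(1-s)$ on $[0,1/4]$ lies in $[1,4/3]$, and $\frac43\gamma^2\le(\nu-1)\eta^2$. Thus $b$ strictly decreases, contradicting optimality.

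Answer $i$ therefore depends only on $u_1,\dots,u_i$. At the end, choose $u_N$ orthogonal to the earlier $u_t$, to all query blocks and to $\tilde x$. Then $f(\tilde x)\ge\delta$. The bound follows from $N\le2k$ and $3(\nu-1)\ge\nu$. □

### 3.3. Comparison with all methods based on matrix-vector products

Theorem 3.1 does not exclude a better smoothing of the same set. In the second model, the method knows $\mathcal Y$, $b$, $G$ and $c$, and may do any computation with them. A query is any pair $(x,y)\in\mathbb R^n\times\mathbb R^m$, and the answer is $(Ax,A^Ty)$.

We will hide $A$ along one branch of a large tree. The set $\mathcal Y$ must be fixed in advance, so it needs constraints for exponentially many branches while keeping a small barrier parameter. Two lemmas make this possible. The first is a variant of the level-set construction in [4, Section 5.1].

**Lemma 3.1.** *Let $\Phi\ge0$ be self-concordant, and let $N\ge1$ with $N>\inf\Phi$. Then $-4N\ln(N-\Phi)$ is a $4N$-barrier for $\{\Phi\le N\}$.*

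*Proof.* Along a line, put $s:=N-\Phi\in(0,N]$, $\psi:=-N\ln s$, $\xi:=N\Phi''/s$ and $\zeta:=\sqrt N\Phi'/s$. Then
$$
\psi'=\sqrt N\zeta,\qquad\psi''=\xi+\zeta^2,\qquad\psi'''=\frac{N\Phi'''}s+\frac{3\xi\zeta+2\zeta^3}{\sqrt N}.
$$
Since $N/s\ge1$, we have $|N\Phi'''/s|\le2\xi^{3/2}$. Squaring shows that $|3\xi\zeta+2\zeta^3|\le2(\xi+\zeta^2)^{3/2}$. Hence $|\psi'''|\le4(\psi'')^{3/2}$ and $(\psi')^2\le N\psi''$, so $4\psi$ is a $4N$-barrier. □

The second lemma handles any number of conic constraints, of which at most one can be nearly active.

**Lemma 3.2.** *There is an absolute constant $\theta\ge1$ with the following property. For any finite family of matrices with $\|M_v\|\le1/8$, the set*
$$
Z:=\{(p,q):\ \|p\|\le1,\ \|q\|\le1,\ p_v+\|M_vq\|\le1\text{ for every coordinate }v\text{ of }p\}
$$
*has a $\theta$-barrier $\beta\ge0$ with $\beta(0)=0$.*

*Proof.* The function $\beta_0:=-\ln(1-\|p\|^2)-\ln(1-\|q\|^2)$ is a $2$-barrier with $\nabla^2\beta_0\succeq2I$. Let $\ell_v:=-\ln((1-p_v)^2-\|M_vq\|^2)$ be the Lorentz $2$-barrier of constraint $v$. Fix a smooth convex nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,4]$ and $\chi'=1$ on $[5,\infty)$. Each $\chi(\ell_v)$ is convex and nonnegative.

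Where $4\le\ell_v\le5$, the quadratic inside the logarithm is at least $e^{-5}$. Its derivatives in unit directions are bounded on $Z$ by absolute constants. So in this region the first and third derivatives of $\chi(\ell_v)$ in unit directions are bounded in modulus by an absolute constant $\Gamma\ge4$. Define
$$
\beta:=\Gamma\beta_0+\sum_v\chi(\ell_v).
$$
This function is nonnegative, vanishes at $0$, and tends to $+\infty$ at the boundary of $Z$.

If $p_v\le3/4$, then $\ell_v\le\ln(64/3)<4$. At most one coordinate of $p$ exceeds $3/4$. Hence near any point at most one term $\chi(\ell_v)$ is nonzero.

If there is no such term, or if $\ell_v>5$, then $\beta$ locally equals $\Gamma\beta_0$ or $\Gamma\beta_0+\ell_v+\text{const}$. The barrier inequalities then hold with parameter $2\Gamma+2$. If $4\le\ell_v\le5$, then in every unit direction $\beta''\ge\Gamma\beta_0''$ and $\beta_0''\ge2$, so
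$$
|\beta'''|\le3\Gamma(\beta_0'')^{3/2}\le2(\beta'')^{3/2},\qquad(\beta')^2\le(1+\sqrt2)^2\Gamma^2\beta_0''\le6\Gamma\beta''.
$$
Thus $\theta:=6\Gamma$ works. □

Fix integers $J\ge0$, $w\ge1$ and $B\ge2$, and put $T:=2^Jw$. Index the coordinates of $\mathbb R^m$ by the nodes of the complete $B$-ary tree with root $o$ and levels $0,\dots,T$. A *branch* $\pi=(\pi_0,\dots,\pi_T)$ is a path from $o$ to a leaf, and $\mathbf 1_\pi$ is its indicator vector.

**Lemma 3.3.** *There are absolute constants $C_0,C_1\ge3$ such that, for all $J,w,B$, some compact convex set $\mathcal Y\subset\mathbb R^m$ has a $C_0(J+1)2^J$-barrier and satisfies the following.*

*(a) It contains $0$ and every $\mathbf 1_\pi$.*

*(b) The norms of its points are bounded independently of $B$.*

*(c) For every $y\in\mathcal Y$ and every branch $\pi$,*
$$
\sum_{t=1}^T(y_{\pi_{t-1}}-y_{\pi_t})^2+y_{\pi_T}^2\le C_1^2w.
$$

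*Proof.* **Step 1: construction.** A *block of scale* $j\in\{0,\dots,J\}$ is an integer interval $I=(a,a+2^jw]\subseteq(0,T]$ with $a$ divisible by $2^jw$. Put $h_I:=2^{-j}$. For each block $I$ and each node $s$ at level $a$, define:

- $p$, the vector of the values $y_v$ at the descendants $v$ of $s$ at level $a+2^jw$;
- $q$, the restriction of $y$ to $s$ and its descendants down to that level, divided by $\sqrt{2^jw+1}$;
- $M_vq$, the vector of successive differences of $q$ along the path from $s$ to $v$, divided by $16$.

A difference operator has norm at most $2$, so $\|M_v\|\le1/8$. With $Z$ and $\beta$ from Lemma 3.2, let
$$
\Phi_{I,s}(y):=400\Big[\beta\Big(\frac{(p,q)}{y_s+h_I}\Big)+2\theta\,\omega\Big(\frac{y_s}{h_I}\Big)\Big].
$$
Its domain is given by $y_s+h_I>0$ and $(p,q)/(y_s+h_I)\in\operatorname{int}Z$. Up to an affine term, it is the function in (F4) for $\beta$, with $t=y_s+h_I$. It is therefore self-concordant, and it is nonnegative. Define
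$$
\Phi(y):=\sum_{I,s}\Phi_{I,s}(y)-\ln\Big(1-\frac{y_o^2}4\Big)+\frac{\|y\|^2}{T+1},\qquad N:=802\,\theta(J+1)2^J,
$$
and let $\mathcal Y:=\{\Phi\le N\}$. Since $\Phi(0)=0$, Lemma 3.1 gives a $4N$-barrier for $\mathcal Y$. Moreover $\|y\|^2\le(T+1)N$ on $\mathcal Y$, which proves (b).

**Step 2: proof of (a).** Let $y=\mathbf 1_\pi$. If $s\notin\pi$, then $\Phi_{I,s}(y)=0$. If $s\in\pi$, then $\|p\|=\|q\|=1$. The end node $v$ on $\pi$ has $p_v=1$ and $M_vq=0$, and every other end node has $p_v=0$. Thus $(p,q)\in Z$.

Applying (F3) to $\beta$ at $0$ gives $\beta((p,q)/(1+h_I))\le\theta\ln(1+2^j)$. Therefore $\Phi_{I,s}(y)\le800\,\theta\,2^j$. There are $2^{J-j}$ blocks of scale $j$, so
$$
\Phi(\mathbf 1_\pi)\le800\,\theta(J+1)2^J+\ln(4/3)+1\le N.
$$

**Step 3: proof of (c).** Fix $y\in\mathcal Y$ and a branch $\pi$. For each block $I$, put
$$
\Delta_I:=\sum_{t\in I}(y_{\pi_{t-1}}-y_{\pi_t}),\qquad Q_I:=\sum_{t\in I}(y_{\pi_{t-1}}-y_{\pi_t})^2.
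$$
The constraint of $Z$ with $s$ and $v$ on $\pi$ reads $\sqrt{Q_I}\le16\sqrt{2^jw+1}\,(\Delta_I+h_I)$. Hence
$$
\Delta_I\ge-h_I,\qquad Q_I\le512\,w\,(\Delta_I+h_I)^2/h_I. \tag{13}
$$
We have $|y_o|\le2$. For the top block $I_0:=(0,T]$, the constraint on $\|p\|$ gives $|y_{\pi_T}|\le y_o+h_{I_0}\le3$. So $\Delta_{I_0}\le5$, and it suffices to prove $Q_{I_0}=\mathcal O(w)$.

We use a stopping argument of Calderón–Zygmund type. Call $I$ *heavy* if $\Delta_{I'}>4h_{I'}$ for every block $I'\supseteq I$. If $I_0$ is not heavy, (13) gives $Q_{I_0}\le512\cdot25\,w$.

Otherwise let $\mathcal M$ be the family of minimal heavy blocks. Let $\mathcal S$ be the family of non-heavy blocks whose sibling, the other half of the parent block, is heavy. Together these families partition $I_0$. Put $H:=\sum_{M\in\mathcal M}h_M$, so that $H\le\frac14\sum_{\mathcal M}\Delta_M$.

Assign each $I\in\mathcal S$ to some $M\in\mathcal M$ inside its sibling. The blocks assigned to one $M$ have distinct scales, none below that of $M$. Hence $\sum_{\mathcal S}h_I\le2H$. By (13),
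$$
5\ge\Delta_{I_0}\ge\sum_{\mathcal M}\Delta_M-2H\ge\frac12\sum_{\mathcal M}\Delta_M.
$$
Thus $\sum_{\mathcal M}\Delta_M\le10$ and $H\le5/2$.

Every block $I$ of the partition satisfies $\Delta_I\le16h_I$:

- If $I\in\mathcal S$, its parent is heavy, so $\Delta_I\le4h_I$.
- If $I\in\mathcal M$ has positive scale, each half is non-heavy and contributes at most $8h_I$.
- If $I\in\mathcal M$ has scale $0$, then $h_I=1$ and $\Delta_I\le10$.

Summing (13) over the partition gives $Q_{I_0}\le512\cdot17^2\cdot3Hw=\mathcal O(w)$. □

The matrix in the next proof has the bidiagonal form used by Kornowski and Shamir [11]; see also [9]. The new ingredients are the set $\mathcal Y$ and the placement of this matrix along a branch.

**Theorem 3.2.** *There is an absolute constant $\kappa>0$ such that the following holds. For all $\nu\ge2$, $k\ge1$ and $L,R>0$, there are dimensions $m,n$, a set $\mathcal Y$ with a $\nu$-barrier, and a linear function $G$ with this property. For every deterministic method making $k$ matrix-vector queries, there is a matrix $A$ such that (1) with $c=0$ belongs to $\mathcal P(\nu,L,R)$ and the output $\tilde x$ satisfies*
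$$
f(\tilde x)-f^*\ge\kappa LR\min\Big\{\frac{\sqrt{\nu/\ln\nu}}k,\frac1{\sqrt k}\Big\}.
$$

*Proof.* **Step 1: the known data.** Suppose first that $\nu\ge C_0$. Let $J\ge0$ be the largest integer with $2^J\le k$ and $C_0(J+1)2^J\le\nu$. Since $J+2\le3\log_2\nu$, maximality gives
$$
2^J\ge\min\{k/2,\ \nu/(6C_0\log_2\nu)\}. \tag{14}
$$
Put $w:=\lceil k/2^J\rceil$, so that $k\le T\le2k$, and take $\mathcal Y$ from Lemma 3.3.

If $\nu<C_0$, take $J:=0$ and $w:=k$, and let $\mathcal Y$ be the Euclidean ball of radius $\sqrt{T+1}$ about $0$. This ball has a $1$-barrier and satisfies (a)–(c), and (14) still holds.

By (b), we can choose $B>T$ so large that
$$
2\sqrt{T+1}\,\sqrt{T/(B-T)}\,\|y\|\le1\quad\text{for all }y\in\mathcal Y. \tag{15}
$$
Set
$$
n:=2T+2,\qquad\lambda:=\frac L{(C_1+1)\sqrt w},\qquad\delta:=\frac{\lambda R}{\sqrt{T+1}},\qquad G(y):=-\delta y_o.
$$
By adding idle queries, we may assume that the method makes exactly $T$ queries $(x^i,y^i)$.

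**Step 2: the answers.** We construct
$$
A:=\lambda\sum_{t=0}^T(\phi_t-\phi_{t+1})u_t^T,\qquad\phi_0:=e_o,\quad\phi_{T+1}:=0,
$$
where $u_0,\dots,u_T$ are orthonormal and $e_v$ is the coordinate vector of node $v$. Start with $\pi_0:=o$.

On receiving query $i$, choose $u_{i-1}$ orthogonal to $x^1,\dots,x^i$ and to the earlier $u_t$. Restrict $y^1,\dots,y^i$ to the $B$ children of $\pi_{i-1}$, and let $P$ be the orthogonal projector onto the span of these restrictions. Its trace is at most $T$, so some child $\pi_i$ has $\epsilon:=P_{\pi_i\pi_i}\le T/B$. Define
$$
\phi_i:=(e_{\pi_i}-Pe_{\pi_i})/(1-\epsilon),
$$
extended by zero outside these children. Then $\phi_i$ is orthogonal to $y^1,\dots,y^i$, and its entry at $\pi_i$ is $1$. Moreover,
$$
\|\phi_i-e_{\pi_i}\|^2=\frac\epsilon{1-\epsilon}\le\frac T{B-T}. \tag{16}
$$

All terms of $A$ with $t\ge i$ contribute zero to both $Ax^i$ and $A^Ty^i$. So the vectors already chosen determine answer $i$, and this answer agrees with the final matrix. After the output, choose $u_T$ orthogonal to $\tilde x$, to all $x^i$ and to the earlier $u_t$. This is possible because $n=2T+2$.

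**Step 3: the error.** Let $y\in\mathcal Y$. By (15) and (16), the vector $(\langle\phi_t-\phi_{t+1},y\rangle)_{t=0}^T$ is within distance $1$ of
$$
(y_{\pi_0}-y_{\pi_1},\ \dots,\ y_{\pi_{T-1}}-y_{\pi_T},\ y_{\pi_T}).
$$
Property (c) gives $\|A^Ty\|\le\lambda(C_1\sqrt w+1)\le L$.

Let $x^*:=-R\sum_tu_t/\sqrt{T+1}$. Then $\|x^*\|=R$ and $Ax^*=-\delta e_o$, so
$$
f(x)=\max_{y\in\mathcal Y}\langle A(x-x^*),y\rangle.
$$
Because $0\in\mathcal Y$, the point $x^*$ is optimal and $f^*=0$. The problem thus belongs to $\mathcal P(\nu,L,R)$.

Finally, $\langle\phi_t,\mathbf 1_\pi\rangle=1$ for $0\le t\le T$, so $A^T\mathbf 1_\pi=\lambda u_T$. Using $\mathbf 1_\pi\in\mathcal Y$ and $w(T+1)\le8k^2/2^J$, we get
$$
f(\tilde x)\ge\lambda\langle u_T,\tilde x-x^*\rangle=\delta\ge\frac{LR\,2^{J/2}}{\sqrt8\,(C_1+1)\,k}.
$$
Inequality (14) completes the proof. □

## 4. CONCLUSIONS

Barrier smoothing solves (1) at the rate $\mathcal O(\sqrt\nu LR/k)$, with an analytic step size and no logarithmic loss. For deterministic methods, the rate (11) is optimal up to a constant when barrier subproblems are counted. It is optimal up to $\mathcal O(\sqrt{\ln\nu})$ when matrix-vector products are counted. In particular, no choice of proximity function lowers the exponent of $\nu$ on the whole class.

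Both lower bounds are worst-case statements in high dimension, and special sets such as the simplex admit faster methods [12]. The factor $\sqrt{\ln\nu}$ in Theorem 3.2 and the case of randomized methods remain open.
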